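\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace,caption,algorithm,algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\sL}{\mathsf L}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\ind}[1]{\mathbb I_{\{#1\}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
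\newcommand{\block}{\textsc{Block-One-Inclusion}\xspace}
\newcommand{\thin}{\textsc{Thinning}\xspace}
\newcommand{\bag}{\textsc{Clipped-Bagging}\xspace}
\newcommand{\hedge}{\textsc{Hedge}\xspace}

\begin{document}

\title{How Much of the Littlestone Dimension Survives a Shuffle?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random-order online classification, an adversary fixes $T$ labeled examples and the learner receives them uniformly shuffled. Sublinear regret is possible exactly when the VC dimension $d$ is finite, which suggests that the Littlestone dimension has no role in this model. We ask for the optimal regret of a \emph{given} class on inputs that it fits well, and find that a definite part of the Littlestone dimension survives.

Let $\sL_r$ be the Littlestone dimension for an adversary with only $r$ rounds of adaptivity, so that $\sL_1=d$. We prove that the optimal expected number of mistakes $M_T$ on realizable inputs satisfies
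\[
\tfrac14\big(\sL_{\floor{\log_{d+1}T}}-1\big)\;\le\; M_T\;\le\; 2\,\sL_{\floor{\log_2T}}+1 .
\]
This determines $M_T$ within a factor $O(\log(d+1))$, and both ends are attained, up to constants, by classes with the same sequence $(\sL_r)$. When the best hypothesis makes at most $k$ mistakes, we show that the minimax regret is $\Theta(\sqrt{dk}+M_T)$, with universal constants, for every class with at least three hypotheses.
\end{abstract}

\section{Introduction}

A uniform shuffle of the input can make an impossible online problem easy. Binary classification is a basic example. Against adversarial orders, only classes of finite Littlestone dimension $\Ldim$ can be learned \citep{Littlestone88,BenDavidPS09}, and this excludes even thresholds on the line. \citet{Bernasconi25} show that, after a shuffle, empirical risk minimization has regret $O(\sqrt{dT\log(T/d)})$ for every class of VC dimension $d$. They conclude that the VC dimension takes the place of the Littlestone dimension in the random-order model.

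Regret of order $\sqrt{dT}$ is forced by inputs whose labels are pure noise. On inputs that the class fits well, the VC dimension is no longer enough. If some hypothesis is perfect, the classical arguments \citep{Littlestone88,HLW94} place the optimal expected number of mistakes between
\begin{equation}\label{eq:classical}
\Omega\big(d+\min\{\Ldim,\log T\}\big)\qquad\text{and}\qquad O\big(\min\{\Ldim,d\log T\}\big).
\end{equation}
These bounds can differ by a factor of order $\min\{d,\log T\}$, and they do not say where a given class lies. Nor do they say which dimension determines the cost of a few wrong labels. This leads to our question: \emph{which part of the Littlestone dimension does the learner still pay for after the shuffle?}

\subsection{Our Results}

The Littlestone dimension is the value of a game in which an adversary presents points one at a time, choosing each after seeing the labels of the previous ones. The VC dimension is the value of the same game when all points must be presented at once. We denote by $\sL_r$ the value when the points are presented in $r$ batches (Section~\ref{sec:dimension}). Thus $\sL_1=d$, the sequence increases to $\Ldim$, and $\sL_r\le\min\{\Ldim,dr\}$.

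\paragraph{Realizable Inputs} A shuffle of $T$ examples leaves the adversary with logarithmically many rounds. For every class, the optimal expected number of mistakes $M_T$ satisfies
\[
\tfrac14\big(\sL_{\floor{\log_{d+1}T}}-1\big)\;\le\; M_T\;\le\; 2\,\sL_{\floor{\log_2T}}+1
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). With $r=\floor{\log_2T}$, the upper bound is tight within a factor $O(\log(2+\sL_r/r))$. This factor is at most $O(\log(d+1))$, whereas the gap in \eqref{eq:classical} can be of order $d$. For example, we give a class for which, at $T=2^d$, the bounds \eqref{eq:classical} are $\Omega(d)$ and $O(d^2)$, while the truth is $\widetilde\Theta(d^{3/2})$.

\paragraph{The Base of the Logarithm} Apart from constants, our two bounds differ only in the base of the logarithm. No function of the horizon and the sequence $(\sL_r)$ can close this gap. For every divisor $m$ of $d$, there is a class with $\sL_r=dr$ for all $r$, and with $M_T=\Theta(d\log_{m+1}T)$ for all $T\ge(d+1)^4$ (Theorem~\ref{thm:separation}).

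\paragraph{Noisy Inputs} Let $R_T(\cH,k)$ be the minimax regret over inputs on which the best hypothesis makes at most $k$ mistakes. For every class $\cH$ with at least three hypotheses, every $T\ge\max\{d,2\}$ and every $k\le T$, we prove that
\[
R_T(\cH,k)=\Theta\big(\sqrt{dk}+M_T(\cH)\big)
\]
(Theorem~\ref{thm:noise}). The constants are universal, and one learner attains the bound for all $k$ simultaneously. In particular, regret $O(\sqrt{dk}+\sL_{\floor{\log_2T}})$ is always achievable.

\paragraph{Discussion} For a class of finite Littlestone dimension and $T\ge 2^{\Ldim}$, the random-order regret is therefore $\Theta(\sqrt{dk}+\Ldim)$. In adversarial order, the optimal mistake bound exceeds $k$ by $\Theta(\sqrt{\Ldim\cdot k}+\Ldim)$ \citep{FilmusHMM23}. Over long horizons, then, shuffling saves at most a constant factor on clean data. Its benefit is that the cost of noise depends on $d$ in place of $\Ldim$.

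\subsection{Our Techniques}

\paragraph{A Weighted One-Inclusion Graph} The algorithm of \citet{HLW94} pays $O(d)$ mistakes each time the sample doubles. We strengthen its orientation lemma so that each labeling pays only for its own complexity (Lemma~\ref{lem:orientation}). We measure this complexity by the decrease that the labeling causes in $\sL_r$ of the version space, as the algorithm of \citet{Littlestone88} does with $\Ldim$. The payments then telescope. For the lower bound, geometrically decreasing multiplicities make the adversary's batches arrive in roughly their intended order.

\paragraph{Two Ways to Handle Noise} Until about $d$ wrong labels have appeared, we can afford to lose a constant factor on them. In this phase we aggregate copies of a realizable learner, each fed with a random half of the examples. Afterwards, we can afford $O(d)$ mistakes per doubling, but the coefficient of $k$ must be exactly one. Here we average empirical risk minimizers over random halves of the past and push the vote slightly towards $0$ or $1$. The push cancels all small error probabilities, so the analysis only needs the Rademacher complexity of the few remaining points.

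\subsection{Further Related Work}

\paragraph{Trees of Shattered Sets} The game defining $\sL_r$ is a finite-depth, variable-width version of the VCL trees of \citet{BousquetHMHY21}. Fixed-width versions appear in model theory \citep{GuingonaH15} and in \citet{BousquetHMST23}, who use them to describe the asymptotic learning curve under a fixed distribution. Their lower bounds hold for infinitely many sample sizes. A cumulative bound requires one input to be hard at many nearby sample sizes, and this is where the base of the logarithm enters.

\paragraph{Restricted Orders} Mistake bounds for a known sequence of points, and for related models, are studied by \citet{BenDavidKM97}, \citet{HannekeMS23}, \citet{ChaseHMS25} and \citet{HannekeS26}. \citet{WuHGS23} consider random points with adversarial labels. The worst-case rate $\sqrt{dT}$ without a logarithm should be regarded as known: \citet{LivniS26} obtain $\Theta(d/p+\sqrt{dT})$ even in adversarial order, given a random preview of a fraction $p$ of the input. \citet{SakaueY26} derive small-loss bounds in random order from the average sensitivity of offline algorithms. To our knowledge, no earlier work determines the random-order regret class by class.

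\paragraph{First-Order Bounds in PAC Learning} For $n$ i.i.d.\ samples and optimal risk $\tau$, the target excess risk is $\sqrt{\tau d/n}+d/n$. \citet{HannekeLZ24} reach it except for very small $\tau$, and \citet{AsilisHV25} reach it at the cost of a constant factor on $\tau$. As we recall, \citet{MathiasenQZ26} settle the problem through a leave-one-out inequality of the same form as Lemma~\ref{lem:loo}. We cite that work from memory, use nothing from it, and claim no priority for the inequality. Our short proof of it is based on bagging \citep{Breiman96}, which \citet{Larsen23} proved optimal in the realizable case. Summing such an inequality over time gives regret $O(\sqrt{dk}+d\log T)$. Theorem~\ref{thm:noise} replaces the second term by the optimal one for the class.

\section{Model}\label{sec:model}

Throughout, $\cH\subseteq\{0,1\}^{\cX}$ has at least three hypotheses and finite VC dimension $d\ge1$. Unless stated otherwise, the horizon satisfies $T\ge\max\{d,2\}$. We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$, and $\clip$ denotes the projection of $\mathbb R$ onto $[0,1]$. Asymptotic notation hides only universal constants.

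\subsection{Classification in Random Order}

An input $\cS$ is a multiset of $T$ examples from $\cX\times\{0,1\}$. It is revealed in uniformly random order as $z_t=(x_t,y_t)$, $t\in[T]$. The learner knows $\cH$ and $T$. After seeing $z_1,\dots,z_{t-1}$ and $x_t$, it chooses the probability $p_t\in[0,1]$ of predicting $1$. Its loss is the probability of a mistake, $\ell_t=|p_t-y_t|$. The loss is affine in $p_t$, so any further internal randomness can be averaged out.

For a multiset $Z$, let $\opt(Z)$ be the smallest number of errors that a hypothesis of $\cH$ makes on $Z$. We call $Z$ \emph{realizable} if $\opt(Z)=0$. We define
\[
R_T(\cA,\cS)=\E{\sum_{t=1}^T\ell_t}-\opt(\cS),\qquad
R_T(\cH,k)=\inf_{\cA}\ \sup_{\cS:\,\opt(\cS)\le k}R_T(\cA,\cS),
\]
and $M_T=M_T(\cH)=R_T(\cH,0)$. We will use the bound
\begin{equation}\label{eq:dhalf}
M_T\ge d/2 .
\end{equation}
To see it, give independent fair labels to $d$ shattered points and pad the input with copies of the first example. The first occurrence of each point costs $1/2$ in expectation.

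\subsection{The \texorpdfstring{$r$}{r}-Round Littlestone Dimension}\label{sec:dimension}

For $V\subseteq\cH$, a finite set $A\subseteq\cX$ and $y\in\{0,1\}^A$, let $V_{A,y}=\{h\in V:h|_A=y\}$. The set $A$ is \emph{shattered} by $V$ if all these classes are nonempty. For nonempty $V$ and an integer width $m\ge0$, set $\sL_0^m(V)=0$ and
\begin{equation}\label{eq:def}
\sL_r^m(V)=\max_{\substack{A\text{ shattered by }V\\ |A|\le m}}\Big(|A|+\min_{y\in\{0,1\}^A}\sL_{r-1}^m(V_{A,y})\Big).
\end{equation}
The empty set is allowed. In words, for $r$ rounds one player presents a shattered set and the other labels it, and the first player maximizes the total number of points presented. Width $d$ is no restriction, so we write $\sL_r(V)=\sL_r^d(V)$. We omit $V$ when $V=\cH$.

\begin{lemma}\label{lem:basic}
For all nonempty $V\subseteq\cH$, all $m\ge1$ and all $r,s\ge0$:
\begin{enumerate}
\item[(i)] $\sL_r^m(V)$ is nondecreasing in $V$, $r$ and $m$;
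\item[(ii)] $\sL_{r+s}^m(V)\le \sL_r^m(V)+\sL_s^m(V)$;
\item[(iii)] $\min\{r,\Ldim(V)\}=\sL_r^1(V)\le\sL_r(V)\le\min\{dr,\Ldim(V)\}$;
\item[(iv)] $\sL_{r+s}^m(V)\ge\min\{\sL_r(V),ms\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:def} by induction on $r$. For (ii), we also use induction on $r$, the case $r=0$ being trivial. Let $A$ attain $\sL^m_{r+s}(V)$, and let $y$ minimize $\sL^m_{r-1}(V_{A,y})$. Then
\[
\sL^m_{r+s}(V)\le|A|+\sL^m_{r-1}(V_{A,y})+\sL^m_s(V_{A,y})\le\sL^m_r(V)+\sL^m_s(V).
\]
For $m=1$, \eqref{eq:def} is the usual recursion for the Littlestone dimension, truncated at depth $r$. The upper bounds in (iii) follow by induction, since every shattered $A$ satisfies $|A|\le d$ and $\Ldim(V)\ge|A|+\min_y\Ldim(V_{A,y})$.

We prove (iv) by induction on $r+s$. It is trivial if $r=0$ or $s=0$. Otherwise, let $A$ attain $\sL_r(V)$. If $|A|\le m$, presenting $A$ gives
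\[
\sL^m_{r+s}(V)\ge|A|+\min_y\min\{\sL_{r-1}(V_{A,y}),ms\}\ge\min\{\sL_r(V),ms\}.
\]
If $|A|>m$, present a subset $A'\subset A$ of size $m$. For each of its labelings $y'$, the set $A\setminus A'$ witnesses $\sL_r(V_{A',y'})\ge\sL_r(V)-m$. Hence $\sL^m_{r+s}(V)\ge m+\min\{\sL_r(V)-m,\,m(s-1)\}$, as required.
\end{proof}

\section{Realizable Inputs}\label{sec:realizable}

In this section we bound $M_T$ from both sides in terms of $\sL_r$. We begin with the combinatorial lemma behind the algorithm.

\subsection{A Weighted One-Inclusion Lemma}

The \emph{one-inclusion graph} of $F\subseteq\{0,1\}^n$ has vertex set $F$ and joins the pairs that differ in exactly one coordinate. We call a weight function $\lambda:F\to\{0,1,2,\dots\}$ \emph{admissible} if, for every $j\ge0$, the family $\{v\in F:\lambda(v)\le j\}$ shatters no set of more than $j$ coordinates. For constant $\lambda$, the next lemma is due to \citet{HLW94}, whose induction we follow. Hall's theorem is a standard way to obtain such orientations \citep[see, e.g.,][]{AsilisDDST24}.

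\begin{lemma}\label{lem:orientation}
If $\lambda$ is admissible, the one-inclusion graph of $F$ has an orientation in which every vertex $v$ has out-degree at most $\lambda(v)$.
\end{lemma}
\begin{proof}
Let $e(F)$ be the number of edges. We first show, by induction on $n$, that
\begin{equation}\label{eq:density}
e(F)\le\sum_{v\in F}\lambda(v).
\end{equation}
For $n=0$ there are no edges. For $n\ge1$, let $F'$ be the projection of $F$ on the first $n-1$ coordinates, and let $F''\subseteq F'$ consist of the vectors with both extensions in $F$. For $u\in F'$, let $\lambda'(u)$ be the smallest weight of an extension of $u$. For $u\in F''$, let $\lambda''(u)$ be the larger of the two weights, minus one.

The family $\{\lambda'\le j\}$ is the projection of $\{\lambda\le j\}$, so $\lambda'$ is admissible. The two extensions of any $u\in F''$ shatter the last coordinate, so $\lambda''\ge0$. If $\{\lambda''\le j\}$ shatters $A$, then $\{\lambda\le j+1\}$ shatters $A\cup\{n\}$, whence $|A|\le j$. Thus $\lambda''$ is admissible too.

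There are $|F''|$ edges in direction $n$. Every other edge projects to an edge of $F'$, and two edges have the same projection only if that projection is an edge of $F''$. Therefore
\[
e(F)\le e(F')+e(F'')+|F''|\le\sum_{u\in F'}\lambda'(u)+\sum_{u\in F''}(\lambda''(u)+1)=\sum_{v\in F}\lambda(v).
\]

Now make $\lambda(v)$ copies of each vertex $v$, and connect each edge to all copies of its endpoints. Admissibility passes to subsets of $F$. By \eqref{eq:density}, a set of edges whose endpoints form the set $U$ has size at most $\sum_{v\in U}\lambda(v)$. Hall's theorem thus matches the edges to distinct copies. Orient each edge away from the endpoint to which it is matched.
\end{proof}

\subsection{The Upper Bound}

Let $r=\floor{\log_2T}$. As in the \textsc{Simulation} template of \citet{Bernasconi25}, we divide time into doubling blocks and train only on earlier blocks. Let $B_i=\{2^i,\dots,2^{i+1}-1\}\cap[T]$ for $0\le i\le r$, and let $B_i^-$ be $B_i$ without its last time step. Let $V_i$ be the set of hypotheses consistent with the blocks $B_0,\dots,B_{i-1}$, so that $V_0=\cH$. For $i<r$, a finite $X\subseteq\cX$ and $v\in V_i|_X$, define
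\[
\lambda_{i,X}(v)=\sL_{r-i}(V_i)-\sL_{r-i-1}\big((V_i)_{X,v}\big).
\]

\begin{claim}\label{cl:admissible}
The weight function $\lambda_{i,X}$ is admissible on $V_i|_X$.
\end{claim}
\begin{proof}
It is nonnegative by Lemma~\ref{lem:basic}(i). Suppose that $\{\lambda_{i,X}\le j\}$ shatters $A\subseteq X$. Each $y\in\{0,1\}^A$ extends to some $v$ of weight at most $j$, and $(V_i)_{A,y}\supseteq(V_i)_{X,v}$. Hence $\sL_{r-i-1}((V_i)_{A,y})\ge\sL_{r-i}(V_i)-j$ for all $y$. By \eqref{eq:def}, $\sL_{r-i}(V_i)\ge|A|+\sL_{r-i}(V_i)-j$, which means $|A|\le j$.
\end{proof}

For every triple $(i,V_i,X)$, fix in advance an orientation given by Lemma~\ref{lem:orientation}. The algorithm is described in the pseudocode. On non-realizable histories it predicts arbitrarily.

\begin{algorithm}[ht]
\caption*{\block}
\begin{algorithmic}
\STATE Predict arbitrarily at time $1$
\FOR{$i=0,\dots,r-1$ and $t\in B_{i+1}$}
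\STATE $X\gets\{x_s:s\in B_i^-\}\cup\{x_t\}$
\STATE Find the vectors of $V_i|_X$ that agree with $(z_s)_{s\in B_i^-}$ \hfill\COMMENT{There are at most two}
\STATE If there is one, predict its label at $x_t$
\STATE If there are two, they form an oriented edge; predict the label of its head at $x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every realizable random-order input, the expected loss of \block is at most $2\,\sL_{\floor{\log_2T}}+1$.
\end{theorem}
\begin{proof}
Let $\Phi_i=\sL_{r-i}(V_i)$. Fix $i<r$ and $t\in B_{i+1}$, and condition on the examples in $B_0,\dots,B_{i-1}$, which determine $V_i$. The $2^i$ examples at times $B_i^-\cup\{t\}$ are then exchangeable.

Condition also on the multiset of these $2^i$ examples. It determines $X$, the orientation, and the true labeling $v$ of $X$. A mistake at time $t$ requires that $x_t$ occurs only once in the multiset and that an edge leaves $v$ in direction $x_t$. At most $\lambda_{i,X}(v)$ of the $2^i$ examples have this property, so the conditional probability of a mistake is at most $2^{-i}\lambda_{i,X}(v)$.

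Given the earlier blocks, the examples at times $B_i^-\cup\{t\}$ have the same joint law as those at times $B_i$. For the latter, the weight of the true labeling is exactly $\Phi_i-\Phi_{i+1}$. Hence $\E{\ell_t}\le2^{-i}\,\E{\Phi_i-\Phi_{i+1}}$. Since $|B_{i+1}|\le2^{i+1}$ and $\Phi_r=0$,
\[
\E{\sum_{t=1}^T\ell_t}\le1+2\sum_{i=0}^{r-1}\E{\Phi_i-\Phi_{i+1}}=1+2\,\sL_r .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

An example from a late batch may reveal the labels of all earlier batches. We therefore repeat each example more often than all the later batches put together.

\begin{lemma}\label{lem:hard}
Let $m,s,T\ge1$ be any integers with $(m+1)^s\le T+1$. There is a distribution over realizable inputs of size $T$ on which every learner has expected loss at least $(\sL_s^m-1)/4$.
\end{lemma}
\begin{proof}
Draw independent fair bits $y_{i,j}$ for $i\in[s]$ and $j\in[m]$, and let $W_0=\cH$. For $i=1,\dots,s$, choose by a fixed rule a set $A_i=\{x_{i,1},\dots,x_{i,|A_i|}\}$ attaining $\sL^m_{s-i+1}(W_{i-1})$. Let $W_i$ consist of the hypotheses in $W_{i-1}$ that give each $x_{i,j}$ the label $y_{i,j}$. For every outcome, $W_s$ is nonempty and $\sum_i|A_i|\ge\sL_s^m\ge1$. The first index $i_0$ with $A_{i_0}\neq\emptyset$ is deterministic. Let $z^\circ=(x_{i_0,1},y_{i_0,1})$.

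View the input as $T$ slots, and fix disjoint groups of slots $G_{i,j}$ of size $(m+1)^{s-i}$, for $i\in[s]$ and $j\in[m]$. They use $(m+1)^s-1\le T$ slots. If $j\le|A_i|$, fill $G_{i,j}$ with copies of $(x_{i,j},y_{i,j})$. Fill all other slots with $z^\circ$. Every hypothesis in $W_s$ is consistent with this input.

The groups $G_{i',j'}$ with $i'>i$ contain $(m+1)^{s-i}-1<|G_{i,j}|$ slots in total. Let $\cE_{i,j}$ be the event that some slot of $G_{i,j}$ arrives before all of them. This event depends only on the permutation of the slots, and has probability at least $1/2$.

Fix $(i,j)\ne(i_0,1)$. Condition on a permutation in $\cE_{i,j}$ and on all bits $y_{i',j'}$ with $i'\le i$, except $y_{i,j}$. This determines $A_1,\dots,A_i$. If $j\le|A_i|$, it also determines $z^\circ$ and everything that the learner has seen when it predicts on the first slot of $G_{i,j}$ to arrive. The label of that slot is still a fair bit, so the expected loss on it is $1/2$. Summing over the groups, the expected total loss is at least
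\[
\frac12\sum_{(i,j)\ne(i_0,1)}\Prob{\cE_{i,j}}\,\Prob{j\le|A_i|}\ge\frac14\Big(\mathbb E\sum_{i}|A_i|-1\Big)\ge\frac{\sL_s^m-1}4 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r=\floor{\log_2T}$. For every class $\cH$,
\[
M_T\ge\frac{\sL_{\floor{\log_{d+1}T}}-1}{4}
\qquad\text{and}\qquad
M_T\ge\frac{\sL_r}{30\log_2(2+\sL_r/r)} .
\]
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lem:hard} with $m=d$; it is trivial if the index is $0$. For the second, let $m=\lceil\sL_r/r\rceil$ and $s=\floor{\log_{m+1}(T+1)}$. Since $1\le m\le d\le T$, we have $s\ge1$, and so $s\ge r/(2\log_2(m+1))$. Thus $\lceil2r/s\rceil\le5\log_2(m+1)$, and
\begin{align*}
\sL_r&\le\sL^m_{2r}\tag{By Lemma~\ref{lem:basic}(iv)}\\
&\le5\log_2(m+1)\,\sL_s^m\tag{By Lemma~\ref{lem:basic}(i) and (ii)}\\
&\le5\log_2(m+1)\,(4M_T+1).\tag{By Lemma~\ref{lem:hard}}
\end{align*}
Finally, $4M_T+1\le6M_T$ by \eqref{eq:dhalf}, and $m+1\le2+\sL_r/r$.
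\end{proof}

Both theorems also apply to realizable i.i.d.\ inputs. The upper bound follows by conditioning on the multiset of examples. For the lower bound, draw $T$ slots with replacement. Then $\cE_{i,j}$ has probability at least $(1-1/e)/2$, and only the constants change.

When $\Ldim=\infty$, the bounds \eqref{eq:classical} give a coefficient of $\log T$ somewhere between $\Omega(1)$ and $O(d)$. We can now locate it more precisely. Let $w\le d$ be the largest width $m$ such that $\sL_r^m=mr$ for all $r$. By Lemma~\ref{lem:basic}(iii), $w\ge1$ exactly when $\Ldim=\infty$.

\begin{corollary}\label{cor:slope}
If $\Ldim=\infty$, then
\[
\frac{w}{4\log_2(w+1)}\le\liminf_{T\to\infty}\frac{M_T}{\log_2T}\le\limsup_{T\to\infty}\frac{M_T}{\log_2T}\le2w .
\]
\end{corollary}
\begin{proof}
The lower bound is Lemma~\ref{lem:hard} with $m=w$. For the upper bound, let $D(V)$ be the largest $n$ with $\sL_n^{w+1}(V)=(w+1)n$. It is nondecreasing in $V$, and it is finite by the choice of $w$ and Lemma~\ref{lem:basic}(ii). If $V$ shatters a set $A$ with $|A|>w$, then some labeling $y$ has $D(V_{A,y})<D(V)$. Otherwise, presenting $w+1$ points of $A$ would show that $D(V)\ge D(V)+1$. Induction on $r$ now gives $\sL_r(V)\le wr+d\cdot D(V)$, and Theorem~\ref{thm:upper} completes the proof.
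\end{proof}

\section{A Separation between Classes with the Same Dimensions}\label{sec:separation}

We now show that $r\mapsto\sL_r$ can be any increasing concave integer sequence starting from $\sL_0=0$. We then show that this sequence cannot determine $M_T$ more precisely than in Section~\ref{sec:realizable}.

Fix positive integers $m_1\ge m_2\ge\cdots$. A \emph{node} of depth $i\ge1$ is a sequence $u=(u_1,\dots,u_{i-1})$ with $u_a\in\{0,1\}^{m_a}$. It owns the points $(u,1),\dots,(u,m_i)$. The \emph{tree class} has one hypothesis $h_\beta$ for each infinite sequence $\beta=(\beta_1,\beta_2,\dots)$ with $\beta_a\in\{0,1\}^{m_a}$. For a node $u$ of depth $i$,
\[
h_\beta(u,j)=\begin{cases}\beta_i(j)&\text{if $u$ is a prefix of $\beta$,}\\0&\text{otherwise.}\end{cases}
\]
The positive points of a hypothesis lie along one branch. Moreover, a positive label at a node determines all the labels at its proper prefixes.

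\begin{lemma}\label{lem:tree}
The tree class satisfies $\sL_r=m_1+\dots+m_r$.
\end{lemma}
\begin{proof}
For the lower bound, present all points of the root, then all points of the child selected by their labels, and so on.

For the upper bound, consider two points of different nodes. If both can be positive at once, one node is a proper prefix of the other, and a positive label at the deeper point determines the other label. Hence every shattered set lies within one node. Let the labeling player always answer with ones. The points presented in $r$ rounds are then distinct and belong to at most $r$ nodes of one branch. There are at most $m_1+\dots+m_r$ such points.
\end{proof}

For instance, $m_i=\lceil d/\sqrt i\rceil$ gives VC dimension $d$, infinite Littlestone dimension, and $\sL_r=\Theta(d\sqrt r)$ for $r\le d^2$. At $T=2^d$, Theorems~\ref{thm:upper} and~\ref{thm:lower} yield $M_T=\widetilde\Theta(d^{3/2})$. This is the example from the introduction.

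\begin{theorem}\label{thm:separation}
Let $m$ divide $d$. There is a class with $\sL_r=dr$ for all $r$ such that, for all $T\ge(d+1)^4$,
\[
\tfrac1{16}\,d\log_{m+1}T\;\le\; M_T\;\le\;\tfrac54\,d\log_{m+1}T .
\]
\end{theorem}
\begin{proof}
Take $n=d/m$ copies, on disjoint domains, of the tree class with all $m_i=m$. Let $\cH$ be their product: a hypothesis chooses one branch in each copy. The VC dimension is $nm=d$, and playing in all copies at once shows that $\sL_r=dr$. Write $\gamma=\log_{m+1}T$, and note that $\gamma\ge4$.

For the lower bound, let $s=\floor{3\gamma/4}\ge\gamma/2\ge2$. Split the input into $n$ parts of size at least $\floor{T/n}$. Since $(m+1)^s\le T^{3/4}\le T/n$, we can draw the parts independently from the distributions of Lemma~\ref{lem:hard}, one in each copy. A learner for $\cH$ induces a learner for any single part, which simulates the other parts and the interleaving. The expected total loss is therefore at least $n(ms-1)/4\ge ds/8\ge d\gamma/16$.

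For the upper bound, predict $1$ only if all hypotheses consistent with the past do so. All mistakes then occur on positive examples. Fix one copy, and list the nodes that carry its positive examples as $u^1,\dots,u^q$, by increasing depth. Let $N_i$ be the number of positive examples at $u^i,\dots,u^q$, counted with multiplicity. At most $m$ mistakes occur at $u^q$.

For $i<q$, a positive point of $u^i$ with multiplicity $\nu$ causes at most one mistake. It does so only if it appears before all $N_{i+1}$ deeper positive examples, which has probability $\nu/(\nu+N_{i+1})\le\min\{1,\nu/N_{i+1}\}$. With $\rho_i=N_i/N_{i+1}$, the expected number of mistakes at $u^i$ is thus at most
\[
\min\{m,\rho_i-1\}\le m\log_{m+1}\rho_i ,
\]
where we used the concavity of the logarithm on $[1,m+1]$. The product of the $\rho_i$ is at most $T$, so each copy contributes at most $m(1+\gamma)$. The total is at most $d(1+\gamma)\le5d\gamma/4$.
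\end{proof}

The choice $m=1$ matches Theorem~\ref{thm:upper} and recovers the classical worst case $d\log T$. The choice $m=d$ matches Theorem~\ref{thm:lower}.

\section{A General Reduction from Noisy to Realizable Inputs}\label{sec:noise}

Let $\cA$ be any learner whose expected loss is at most $M$ on every realizable input of size $T$. We use it as a black box to build a learner with regret $O(\sqrt{d\cdot\opt(\cS)}+M)$ on every input $\cS$. The construction combines two predictors, one for the early rounds and one for the late rounds.

In the analysis, we fix $\cS$ and write $k=\opt(\cS)$. We also fix a hypothesis $h^\star$ with $k$ errors on $\cS$. An example is \emph{noisy} if $h^\star$ errs on it, and \emph{clean} otherwise. Two standard tools are stated in Appendix~\ref{app:tools}.

\subsection{Early Rounds: \thin}

Aggregating copies of a realizable learner is the usual route to agnostic bounds \citep{BenDavidPS09,HannekeMRST23}. In our setting, the copies that matter must also receive a uniformly shuffled input of size exactly $T$. We arrange this by replacing each discarded example with a fixed dummy, whose label is guessed.

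\begin{algorithm}[ht]
\caption*{\thin}
\begin{algorithmic}
\STATE \textbf{Input:} realizable learner $\cA$, an arbitrary point $x_0\in\cX$
\STATE Create one expert for each $e=(y_0,b_1,\dots,b_T)\in\{0,1\}^{T+1}$
\FOR{$t=1,\dots,T$}
\STATE Each expert $e$ predicts as $\cA$ does on $x_t$ after the history $z^e_1,\dots,z^e_{t-1}$
\STATE Combine these predictions by \hedge with $\eta=\ln2$, and observe $y_t$
\STATE Set $z_t^e\gets z_t$ if $b_t=1$, and $z_t^e\gets(x_0,y_0)$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:thin}
For every $n\le T$, the expected loss of \thin in the first $n$ rounds is at most $3(M+kn/T+1)$.
\end{lemma}
\begin{proof}
Let $\nu_n$ be the number of noisy examples among the first $n$, so that $\E{\nu_n}=kn/T$. Let $G_n$ be the set of experts with $y_0=h^\star(x_0)$ and with $b_t=0$ at all noisy times $t\le n$. It contains a fraction $2^{-\nu_n-1}$ of the experts. Denote by $\ell^e_t$ the loss of expert $e$. By Lemma~\ref{lem:hedge},
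\begin{equation}\label{eq:thin}
\sum_{t\le n}\ell_t\le2\ln2\,\Big(\frac1{|G_n|}\sum_{e\in G_n}\sum_{t\le n}\ell_t^e+\nu_n+1\Big).
\end{equation}
The losses up to time $n$ do not depend on later bits, so the average over $G_n$ equals the average over $G_T$.

Draw $e$ uniformly from $G_T$. Equivalently, before shuffling, attach an independent fair bit to each clean example and the bit $0$ to each noisy one. Given these attached bits, $z_1^e,\dots,z_T^e$ is a uniform ordering of a multiset consistent with $h^\star$. The expected loss of $\cA$ on this sequence is at most $M$, and its loss at time $t$ equals $\ell_t^e$ whenever $b_t=1$. Hence $\E{\sum_tb_t\ell_t^e}\le M$.

Given the order and the earlier bits, $\ell_t^e$ is determined, while $b_t$ is a fair bit if $z_t$ is clean. The expected loss of $e$ on clean examples is therefore at most $2M$. Its loss on the noisy examples up to time $n$ is at most $\nu_n$. Taking expectations in \eqref{eq:thin} gives the bound $2\ln2\,(2M+2kn/T+1)$, and $4\ln2<3$.
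\end{proof}

\subsection{Late Rounds: \bag}

For each finite multiset $Z$ of examples, fix a hypothesis $h_Z\in\cH$ with the fewest errors on $Z$. Define the margin
\[
\theta(\kappa)=\frac14\sqrt{\frac d{d+\kappa}} .
\]

\begin{algorithm}[ht]
\caption*{\bag}
\begin{algorithmic}
\STATE \textbf{Input:} the multiset $Z$ of past examples, the current point $x$
\STATE Let $Z'$ contain each element of $Z$ independently with probability $1/2$
\STATE $v\gets\Prob{h_{Z'}(x)=1}$ and $\theta\gets\theta(\opt(Z))$
\STATE Predict $p(Z,x)=\clip\big((v-\theta)/(1-2\theta)\big)$
\end{algorithmic}
\end{algorithm}

Let $c_0\ge1$ be the universal constant of Theorem~\ref{thm:rademacher}, and set $c_1=12c_0^2$.

\begin{lemma}\label{lem:loo}
Let $Z=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be any multiset, let $\kappa=\opt(Z)$, and let $Z_{-i}$ be $Z$ without its $i$-th element. Then
\[
\sum_{i=1}^n|p(Z_{-i},x_i)-y_i|\le\kappa+c_1\sqrt{d(d+\kappa)} .
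\]
\end{lemma}
\begin{proof}
Let $I$ be a uniformly random subset of $[n]$, and let $h_I$ be the chosen minimizer for the examples indexed by $I$. Put $\xi_i=\ind{h_I(x_i)\ne y_i}$ and $q_i=\E{\xi_i\mid i\notin I}$. Then $q_i=|v_i-y_i|$, where $v_i$ is the vote computed from $Z_{-i}$ at $x_i$.

Write $\theta=\theta(\kappa)$ and $\theta_i=\theta(\opt(Z_{-i}))$. Since $\max\{0,\kappa-1\}\le\opt(Z_{-i})\le\kappa$, we have $\theta\le\theta_i\le\min\{1/4,\sqrt2\,\theta\}$. In particular, $1/(1-2\theta_i)\le1+4\theta_i\le1+6\theta$. For either value of $y_i$,
\begin{equation}\label{eq:clip}
|p(Z_{-i},x_i)-y_i|=\clip\Big(\frac{q_i-\theta_i}{1-2\theta_i}\Big)\le(1+6\theta)\,(q_i-\theta)_+ .
\end{equation}

Consider the set $J=\{i:q_i>\theta\}$, which does not depend on $I$. The variables $\sigma_i=\ind{i\notin I}-\ind{i\in I}$ are independent uniform signs, and
\[
\sum_{i\in J}q_i=2\,\E{\sum_{i\in J\setminus I}\xi_i}=2\,\E{\sum_{i\in J\cap I}\xi_i}+2\,\E{\sum_{i\in J}\sigma_i\xi_i}.
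\]
On $I$, the hypothesis $h_I$ makes no more errors than $h_Z$, which makes $\kappa/2$ in expectation. So the first term on the right is at most $\kappa$. By Theorem~\ref{thm:rademacher}, the second is at most $2c_0\sqrt{d|J|}$. It follows that
\[
\sum_{i=1}^n(q_i-\theta)_+\le\kappa+2c_0\sqrt{d|J|}-\theta|J|\le\kappa+\frac{c_0^2\,d}{\theta}.
\]
By \eqref{eq:clip} and $1+6\theta\le5/2$, the total loss is at most
\[
\kappa+6\theta\kappa+\frac{5c_0^2\,d}{2\theta}\le\kappa+\Big(\frac32+10c_0^2\Big)\sqrt{d(d+\kappa)} .\qedhere
\]
\end{proof}

We separate early from late rounds at the time $t_0$ by which about $d$ noisy examples have arrived. Set $t_0=T$ if $k\le d$, and $t_0=\floor{Td/k}\ge1$ otherwise. In both cases, $kt_0/T\le d$. The learner does not know $t_0$.

\begin{lemma}\label{lem:bag}
The expected loss of \bag in rounds $t_0+1,\dots,T$ is at most $k+4c_1\sqrt{dk}$.
\end{lemma}
\begin{proof}
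We may assume $k>d$. Let $\kappa_t=\opt(\{z_1,\dots,z_t\})$. Comparing with $h^\star$ gives $\E{\kappa_t}\le kt/T$. Given the multiset of the first $t$ examples, each of them is equally likely to be last. For $t>t_0$ we have $d\le kt/T$, so Lemma~\ref{lem:loo} and Jensen's inequality give
\[
\E{\ell_t}\le\frac1t\Big(\frac{kt}T+c_1\sqrt{d\,(d+kt/T)}\Big)\le\frac kT+2c_1\sqrt{\frac{dk}{tT}} .
\]
It remains to sum over $t$ and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection{The Minimax Regret}

\begin{theorem}\label{thm:noise}
Given any learner with expected loss at most $M$ on all realizable inputs of size $T$, one can construct a learner with regret $O(\sqrt{d\cdot\opt(\cS)}+M)$ on every input $\cS$ of size $T$. Moreover, for all $0\le k\le T$,
\[
R_T(\cH,k)=\Theta\big(\sqrt{dk}+M_T(\cH)\big).
\]
\end{theorem}
\begin{proof}
Run \thin and \bag on the entire input, and combine their predictions in epochs $j=0,1,2,\dots$. Epoch $j$ uses a fresh copy of \hedge over these two predictors, with $\eta=2^{-j}$. It ends as soon as the loss of the combined learner within the epoch reaches $4^j$.

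Let $\Lambda$ be the total loss of the combined learner. Let $a$ be the loss of \thin up to time $t_0$, and $b$ the loss of \bag after time $t_0$.

\begin{claim}\label{cl:combine}
For every order of the input, $\Lambda\le b+9a+72\sqrt\Lambda+38$.
\end{claim}
\begin{proof}
The loss $\Lambda_j$ in epoch $j$ is at most $2\cdot4^j$, and it is at least $4^j$ in every epoch but the last. By Lemma~\ref{lem:hedge} and $1-e^{-\eta}\ge\eta(1-\eta/2)$, it exceeds the loss of either predictor in that epoch by at most $\eta\Lambda_j/2+(\ln2)/\eta\le2^{j+1}$. If the last epoch has index $j_1\ge1$, then $4^{j_1-1}\le\Lambda$. In all cases, the bounds $2^{j+1}$ therefore sum to at most $8\sqrt\Lambda+4$.

Let $j_0$ be the epoch containing $t_0$, and let $P=\sum_{j<j_0}\Lambda_j$. Then $\Lambda_{j_0}\le2\cdot4^{j_0}\le8P+2$. Compare with \thin before epoch $j_0$, and with \bag after it. This gives
\[
\Lambda\le9P+2+\sum_{j>j_0}\Lambda_j\le9a+b+9(8\sqrt\Lambda+4)+2 .\qedhere
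\]
\end{proof}

Take expectations in Claim~\ref{cl:combine}. By Lemmas~\ref{lem:thin} and~\ref{lem:bag} and Jensen's inequality, $\E\Lambda\le u+72\sqrt{\E\Lambda}$, where $k=\opt(\cS)$ and
\[
u=k+4c_1\sqrt{dk}+27(M+d+1)+38 .
\]
Solving the quadratic inequality gives $\E\Lambda\le u+72\sqrt u+72^2$. Since $\sqrt u\le\sqrt k+(u-k)$, the regret is $O(\sqrt{dk}+M+d)$. Also, $d\le2M$ by \eqref{eq:dhalf}. This proves the first statement. Choosing a learner with $M\le2M_T$ gives the upper bound on $R_T(\cH,k)$.

We turn to the lower bound. Clearly $R_T(\cH,k)\ge M_T$. If $k<d$, then $\sqrt{dk}\le d\le2M_T$ and we are done, so assume $k\ge d$.

Let $d'=\max\{1,d-1\}$. There is an example $z^\circ$ such that the hypotheses consistent with it shatter $d'$ points. For $d\ge2$, fix the label of one point of a shattered set of size $d$. For $d=1$, two out of any three hypotheses agree at a given point, and these two differ somewhere else.

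Take $n=\floor{k/d'}$ copies of each of the $d'$ points, and give every copy an independent fair label. Fill the rest of the input with $z^\circ$. Then $\opt(\cS)\le nd'\le k$ for every outcome, and every learner has expected loss at least $nd'/2$. Some hypothesis agrees with $z^\circ$ and with a majority label at each of the $d'$ points. A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Hence $\E{\opt(\cS)}\le nd'/2-d'\sqrt{n/8}$. Using $n\ge k/(2d')$ and $d'\ge d/2$, we obtain $R_T(\cH,k)\ge\sqrt{dk/32}$.
\end{proof}

Instantiating the reduction with \block gives explicit rates.

\begin{corollary}\label{cor:explicit}
For every class, there is a learner with regret $O\big(\sqrt{d\cdot\opt(\cS)}+\sL_{\floor{\log_2T}}\big)$ on every random-order input. If $T\ge2^{\Ldim}$, then $R_T(\cH,k)=\Theta(\sqrt{dk}+\Ldim)$ for all $k\le T$.
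\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:noise}. If $r=\floor{\log_2T}\ge\Ldim$, then $\sL_r=\Ldim\le r$ by Lemma~\ref{lem:basic}(iii). Theorems~\ref{thm:upper} and~\ref{thm:lower} then give $M_T=\Theta(\Ldim)$.
\end{proof}

\section{Conclusion and Further Directions}

Up to universal constants, the random-order regret of a binary class is the sum of two terms. The noise term depends on the class only through its VC dimension. The clean term is the Littlestone dimension for logarithmically many rounds, within a factor $O(\log(d+1))$.

We do not give a combinatorial formula for the clean term up to constants. By Theorem~\ref{thm:separation}, such a formula would need information beyond the sequence $(\sL_r)$, such as how much the examples of late batches reveal about earlier labels. Two other questions remain. Our realizable lower bounds use repeated examples, and the answer may change when all points are distinct. Our algorithms are also not efficient, and we do not know whether the same rates can be reached with polynomially many calls to an empirical risk minimizer.

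\appendix
\section{Two Standard Tools}\label{app:tools}

Given a finite set $E$ of experts with losses $\ell^e_t\in[0,1]$, \hedge with rate $\eta$ predicts at time $t$ the average of their predictions, with weights proportional to $\exp(-\eta\sum_{s<t}\ell_s^e)$ \citep{FreundS97}. Our loss is affine in the prediction, so the loss $\ell_t$ of \hedge is the same weighted average of the $\ell_t^e$.

\begin{lemma}\label{lem:hedge}
For every sequence of losses, every $n$, and every nonempty $G\subseteq E$,
\[
(1-e^{-\eta})\sum_{t\le n}\ell_t\le\frac\eta{|G|}\sum_{g\in G}\sum_{t\le n}\ell_t^g+\ln\frac{|E|}{|G|} .
\]
\end{lemma}
\begin{proof}
Let $\Psi_t=\sum_{g\in E}\exp(-\eta\sum_{s\le t}\ell_s^g)$. The inequality $e^{-\eta u}\le1-(1-e^{-\eta})u$ on $[0,1]$ gives $\ln(\Psi_t/\Psi_{t-1})\le-(1-e^{-\eta})\ell_t$. We have $\Psi_0=|E|$, and Jensen's inequality gives $\ln\Psi_n\ge\ln|G|-\frac{\eta}{|G|}\sum_{g\in G}\sum_{t\le n}\ell_t^g$. Summing over $t$ proves the lemma.
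\end{proof}

The second tool is the chaining bound on the Rademacher complexity of a VC class (\citealp{Dudley78}; see also \citealp[Section~8.3]{Vershynin18}).

\begin{theorem}\label{thm:rademacher}
There is a universal constant $c_0\ge1$ such that, for every class $\cH$ of VC dimension $d\ge1$, all examples $(x_1,y_1),\dots,(x_n,y_n)$, not necessarily distinct, and independent uniform signs $\sigma_i$,
\[
\E{\max_{h\in\cH}\sum_{i=1}^n\sigma_i\ind{h(x_i)\ne y_i}}\le c_0\sqrt{dn} .
\]
\end{theorem}

\begin{thebibliography}{99}
\small

\bibitem[Asilis et~al.(2024)]{AsilisDDST24}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Regularization and optimal multiclass learning. In \emph{COLT}, 2024.

\bibitem[Asilis et~al.(2025)]{AsilisHV25}
J.~Asilis, M.~M. H{\o}gsgaard, and G.~Velegkas. On agnostic PAC learning in the small error regime. Preprint, 2025.

\bibitem[Ben-David et~al.(1997)]{BenDavidKM97}
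S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29, 1997.

\bibitem[Ben-David et~al.(2009)]{BenDavidPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bernasconi et~al.(2025)]{Bernasconi25}
M.~Bernasconi, A.~Celli, R.~Colini Baldeschi, F.~Fusco, S.~Leonardi, and M.~Russo. Online learning in the random order model. arXiv:2510.02820, 2025.

\bibitem[Bousquet et~al.(2021)]{BousquetHMHY21}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.

\bibitem[Bousquet et~al.(2023)]{BousquetHMST23}
O.~Bousquet, S.~Hanneke, S.~Moran, J.~Shafer, and I.~Tolstikhin. Fine-grained distribution-dependent learning curves. In \emph{COLT}, 2023.

\bibitem[Breiman(1996)]{Breiman96}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.

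\bibitem[Chase et~al.(2025)]{ChaseHMS25}
Z.~Chase, S.~Hanneke, S.~Moran, and J.~Shafer. Optimal mistake bounds for transductive online learning. In \emph{NeurIPS}, 2025.

\bibitem[Dudley(1978)]{Dudley78}
R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6, 1978.

\bibitem[Filmus et~al.(2023)]{FilmusHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023.

\bibitem[Freund and Schapire(1997)]{FreundS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Guingona and Hill(2015)]{GuingonaH15}
V.~Guingona and C.~D. Hill. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. \emph{Annals of Pure and Applied Logic}, 166, 2015.

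\bibitem[Hanneke et~al.(2023a)]{HannekeMRST23}
S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, and A.~Tewari. Multiclass online learning and uniform convergence. In \emph{COLT}, 2023.

\bibitem[Hanneke et~al.(2023b)]{HannekeMS23}
S.~Hanneke, S.~Moran, and J.~Shafer. A trichotomy for transductive online learning. In \emph{NeurIPS}, 2023.

\bibitem[Hanneke et~al.(2024)]{HannekeLZ24}
S.~Hanneke, K.~G. Larsen, and N.~Zhivotovskiy. Revisiting agnostic PAC learning. In \emph{FOCS}, 2024.

\bibitem[Hanneke and Shaeiri(2026)]{HannekeS26}
S.~Hanneke and A.~Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[Larsen(2023)]{Larsen23}
K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.

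\bibitem[Littlestone(1988)]{Littlestone88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[Livni and Singla(2026)]{LivniS26}
R.~Livni and S.~Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

\bibitem[Mathiasen et~al.(2026)]{MathiasenQZ26}
M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. Preprint, 2026.

\bibitem[Sakaue and Yoshida(2026)]{SakaueY26}
S.~Sakaue and Y.~Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

\bibitem[Vershynin(2018)]{Vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wu et~al.(2023)]{WuHGS23}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski. Expected worst case regret via stochastic sequential covering. \emph{Transactions on Machine Learning Research}, 2023.

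\end{thebibliography}

\end{document}
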